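# Atomic versus Nonatomic Routing on Parallel Networks: Exactly Three Worst-Case Rates per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the Nash equilibria of a splittable routing game on parallel links, played by $N$ players of weight $1/N$, with the Wardrop equilibria of its nonatomic counterpart. Costs are convex with slopes between two positive constants, and utilities are concave and separable. Each strategy set is a copy, placed on some of the links, of a fixed compact convex set $K$ with more than one point. We determine the order of the largest difference between the two loads of a link, the worst case being taken over networks of all sizes. It is $N^{-1}$ if $K$ is a box, $N^{-2/3}$ if $K$ is any other bisubmodular polytope (for instance a simplex), and $N^{-1/2}$ for every other $K$. When $K$ fixes the total demand, the same rates hold without utilities. One ramping constraint per player and $O(\log N)$ links already force the rate $N^{-1/2}$.

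## 1 Introduction

**Motivation.** Jacquot and Wan [1] approximate a nonatomic routing game on parallel links by atomic games with player-specific convex strategy sets. Without utilities, they prove that the Nash and Wardrop loads satisfy
$$\|\hat X-X^*\|_2^2=O(\bar\mu+\bar\delta),$$
where $\bar\mu$ is the largest weight of a player and $\bar\delta$ is a Hausdorff distance between strategy sets [1, Thm. 11]. The term in $\bar\mu$ involves neither the number of links nor the shape of the strategy sets.

Their leading example is energy consumption. Links are time slots, and a player has a fixed demand, bounds on each slot, and possibly ramping constraints. An operator who sizes or prices each slot needs a guarantee on every single link. For which strategy sets does such a guarantee hold with a better rate than $\sqrt{\bar\mu}$, whatever the number of links?

**Main results.** We answer this question for every compact convex shape $K$ other than a point. We assume convex costs with slopes between two positive constants, and separable concave utilities. With $N$ equal players, each holding a copy of $K$, Thm. 1 gives the following orders.

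| Shape $K$ | Worst-case value of $\Vert\hat X-X^*\Vert_\infty$ |
|---|---|
| box | $\Theta(N^{-1})$ |
| other bisubmodular polytope | $\Theta(N^{-2/3})$ |
| any other compact convex set | $\Theta(N^{-1/2})$ |

No intermediate rate occurs. Smoothness and curvature do not help, since a disc belongs to the last class. The theorem also gives the exact dependence on a small modulus of strong concavity of the utilities.

The lower bounds use networks that grow with $N$, so they concern uniform guarantees rather than a single fixed game. They use linear utilities, which can be removed when $K$ fixes the total demand. The upper bounds allow unequal weights and different shapes for different players (Thm. 3).

In the energy example, bounds on each slot give the rate $N^{-2/3}$, and our constant is asymptotically within a factor $2$ of the best one (Prop. 8). Ramping constraints bring back the rate $N^{-1/2}$ (Prop. 9).

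**Related work.** The convergence of Nash to Wardrop equilibria goes back to Haurie and Marcotte [2]. For heterogeneous players, Paccagnan et al. [3] bound the Euclidean distance between aggregates by $O(N^{-1/2})$. Their results also give $O(1/(\alpha N))$ for $\alpha$-strongly monotone games. These bounds are extended to nonsmooth costs in [4], and the approach of [1] is extended to aggregative games in [5]. Cominetti et al. [6] obtain rates for unsplittable players. Part (i) of Thm. 3 follows the argument of [1, 3]. We know of no earlier occurrence of the exponent $2/3$ in this problem, nor of a classification by shape.

Fixing a strategy space and embedding copies of it adversarially is an idea used by Ackermann, Röglin and Vöcking [7] for best-response dynamics, and by Harks and Timmermans [8] for uniqueness of equilibria. Harks [9] proves uniqueness for all polymatroid games. For affine costs, he also bounds the distance between Nash equilibria with different packet sizes or rank functions, with factors polynomial in the numbers of players and resources. Our Lemma 2 plays the role of his exchange lemma [9, Lemma 3.8].

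The level-set step in Thm. 3 is related to the analysis of approximately balanced graph orientations in [10, 11]. The use of players as arithmetic gates comes from hardness reductions such as [12].

**Structure.** Sec. 2 introduces the games and the classes of shapes. Sec. 3 states and proves the classification. Sec. 4 gives two explicit instances of the energy model.

**Notation.** The $e_j$ are the coordinate vectors and $\mathbf 1$ is their sum. We write $x(S)=\sum_{t\in S}x_t$ and $s_+=\max(s,0)$. A norm without index is Euclidean.

## 2 Routing with a Given Shape: Atomic and Nonatomic

### 2.1 The Two Games

**Definition 1. Routing instance.** An instance consists of:

- links $t\in\mathcal T=\{1,\dots,T\}$, with cost functions $c_t$;
- weights $\mu_1,\dots,\mu_N>0$ of sum $1$, with maximum $\bar\mu$;
- for each $i$, a set $K_i\subset\mathbb R_+^T$ and a utility $u_i$.

In the *atomic game*, player $i$ chooses $x_i\in K_i$ and pays $\mu_i\big(\langle c(X),x_i\rangle-u_i(x_i)\big)$. Here $X=\sum_j\mu_jx_j$ and $c(X)=(c_t(X_t))_t$. In the *nonatomic game*, she is replaced by a mass $\mu_i$ of infinitesimal players with set $K_i$ and utility $u_i$.

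In the notation of [1], the atomic feasibility sets are $\mu_iK_i$, and the distances $\bar\delta$ and $\bar d$ between the parameters of the two games vanish.

**Assumption 1. Costs.** Each $c_t$ is convex and differentiable, with $c_0\le c_t'\le C$ on $[0,M]$. The unit of cost is chosen so that $0<c_0\le1\le C$.

**Assumption 2. Strategy sets.** Each $K_i$ is nonempty, convex and compact, and $\|x\|\le M$ on $K_i$.

**Assumption 3. Separable utilities.** We have $u_i(x)=\sum_tu_{i,t}(x_t)$, where $u_{i,t}$ is differentiable and $s\mapsto u_{i,t}(s)+\alpha s^2/2$ is concave. The modulus $\alpha\ge0$ may be zero.

A Nash equilibrium (NE) exists by [13]. By convexity, a profile $\hat x$ with load $\hat X$ is an NE if and only if each $\hat x_i$ minimizes over $K_i$ the linear form
$$\hat\pi_i=c(\hat X)+g_i-\nabla u_i(\hat x_i),\qquad g_{i,t}=\mu_i\,c_t'(\hat X_t)\,\hat x_{i,t}.\tag{1}$$

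Averaging a Wardrop equilibrium (WE) within each class gives a WE with the same load. We therefore describe a WE by one point $x_i^*$ per class, which minimizes over $K_i$ the form
$$\pi_i^*=c(X^*)-\nabla u_i(x_i^*),\qquad X^*=\textstyle\sum_i\mu_ix_i^*.\tag{2}$$
We write $z_i=\hat x_i-x_i^*$ throughout.

### 2.2 Shapes of Strategy Sets

**Definition 2. Shape and worst-case gap.** A *shape* is a compact convex set $K\subset\mathbb R_+^d$ with more than one point. It has *fixed demand* if $\langle\mathbf 1,x\rangle$ is constant on $K$. A *copy* of $K$ is obtained by assigning its $d$ coordinates to distinct links and putting no load elsewhere.

Let $M=\max_K\|x\|$. We denote by $\mathrm{Gap}_K(N,\alpha)$ the supremum of $\|\hat X-X^*\|_\infty$ over all $T$, all instances satisfying Asms. 1–3 in which $\mu_i=1/N$ and each $K_i$ is a copy of $K$, and all their equilibria.

**Definition 3. Bisubmodular polytope.** A *root* is a vector $\pm e_j$ or $\pm e_j\pm e_k$ with $j\ne k$. A polytope is *bisubmodular* if each of its edges is parallel to a root. A *box* is a product of compact intervals.

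These polytopes are usually described by bisubmodular functions [14], but we only use their edges.

A polytope whose edges are all parallel to the axes is a box. Indeed, for $\sigma\in\{\pm1\}^d$, a vertex that maximizes $\langle\sigma,x\rangle$ then maximizes each $\sigma_jx_j$. The polytope thus contains every corner of its bounding box.

**Example 1.** A *base polytope* is a set
$$\{x:\ x(S)\le f(S)\text{ for all }S\subset\mathcal T,\ x(\mathcal T)=f(\mathcal T)\},$$
with $f$ submodular and $f(\emptyset)=0$. We use three standard facts [15]:

- base polytopes are exactly the polytopes whose edges are parallel to vectors $e_j-e_k$;
- $f(S)$ is the maximum of $x(S)$ on the polytope;
- every minimizer of a linear form $\pi$ satisfies $x(S)=f(S)$ on each set $S=\{t:\pi_t<\lambda\}$.

The sets $\{x:\sum_tx_t=E,\ \underline x\le x\le\overline x\}$ of [1, Ex. 1] are base polytopes.

## 3 The Gap on a Single Link

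Put $\gamma(K)=0$ if $K$ is a box, $\gamma(K)=1/3$ if $K$ is any other bisubmodular polytope, and $\gamma(K)=1/2$ otherwise.

**Theorem 1. Three rates.** *For every shape $K$ there is a constant $\Lambda\geq 1$, depending only on $K,c_0,C$, such that whenever $\alpha+1/N\le1/\Lambda$,*
$$\frac1{\Lambda N}\Big(\alpha+\frac1N\Big)^{-\gamma(K)}\le\mathrm{Gap}_K(N,\alpha)\le\frac\Lambda N\Big(\alpha+\frac1N\Big)^{-\gamma(K)}.$$
*The lower bound is obtained with the costs $c_t(s)=s$ and quadratic utilities, which are linear if $\alpha=0$. If $K$ has fixed demand and $\alpha=0$, it is also obtained with $u_i\equiv0$ and costs $c_t(s)=s+b_t$, $b_t\ge0$.*

**Remark 1.** Let $K$ be the convex hull of the indicator vectors of at least two sets of equal size. It is a base polytope if and only if these sets are the bases of a matroid [16]. For $\alpha=0$, the rate is therefore $N^{-2/3}$ for matroids and $N^{-1/2}$ for all other such set systems.

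### 3.1 Upper Bounds: A Large Error Spreads over Many Links

For $\lambda\ge0$, let $\psi_\lambda(s)=\operatorname{sign}(s)$ if $|s|>\lambda$, and $\psi_\lambda(s)=0$ otherwise. We apply $\psi_\lambda$ to vectors coordinatewise.

**Lemma 2.** *If $x$ and $x'$ minimize the linear forms $\pi$ and $\pi'$ over a bisubmodular polytope, then $\langle\psi_\lambda(\pi'-\pi),x'-x\rangle\le0$.*

*Proof.* Let $r=\pi'-\pi$ and $\sigma=\psi_\lambda(r)$. Since $\psi_\lambda$ is odd and nondecreasing, $\langle r,v\rangle\ge0$ implies $\langle\sigma,v\rangle\ge0$ for every root $v$. Consider a vertex that minimizes $r$ on a face. No edge of that face decreases $\sigma$ from this vertex, so the vertex also minimizes $\sigma$ on the face. By convexity, every minimizer of $r$ on a face minimizes $\sigma$ there. The same holds for maximizers.

Let $F_\tau$ be the face on which $\pi+\tau r$ is minimal. There are numbers $0=\tau_0<\dots<\tau_m=1$ and vertices $x^k\in F_{\tau_{k-1}}\cap F_{\tau_k}$ for $1\le k\le m$. Set $x^0=x$.

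The point $x^k$ minimizes $r$ on $F_{\tau_{k-1}}$, which contains $x^{k-1}$. Hence $\langle\sigma,x^k\rangle\le\langle\sigma,x^{k-1}\rangle$. Finally, $x^m$ maximizes $r$ on $F_1$, which contains $x'$. Hence $\langle\sigma,x'\rangle\le\langle\sigma,x^m\rangle$. ∎

**Theorem 3. Upper bounds.** *Under Asms. 1–3, let*
$$p=c(\hat X)-c(X^*),\qquad\varepsilon=CM\bar\mu,\qquad Q=\frac{C}{C\bar\mu+\alpha}.$$

*(i) For arbitrary sets $K_i$, $\ \|p\|_2\le\frac\varepsilon2\,Q^{1/2}$.*

*(ii) If every $K_i$ is a bisubmodular polytope, $\ \|p\|_\infty\le\varepsilon\big(1+(3Q/4)^{1/3}\big)$.*

*(iii) If every $K_i$ is a box, $\ \|p\|_\infty\le\varepsilon$.*

*The same bounds, divided by $c_0$, hold for $\hat X-X^*$.*

*Proof.* Let $Z=\hat X-X^*=\sum_i\mu_iz_i$. The numbers $p_t$ and $Z_t$ have the same sign, and $c_0|Z_t|\le|p_t|\le C|Z_t|$. This gives the last assertion. Note also that $0\le g_{i,t}\le\varepsilon$.

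(i) By (1) and (2), $\langle\hat\pi_i-\pi_i^*,z_i\rangle\le0$. Therefore
$$\langle p,z_i\rangle\le-\langle g_i,z_i\rangle-\alpha\|z_i\|^2.$$
A link with $z_{i,t}\ge0$ contributes at most $0$ to the right-hand side. A link with $\zeta=-z_{i,t}>0$ contributes at most
$$C\bar\mu(x^*_{i,t}-\zeta)\zeta-\alpha\zeta^2\le\frac{(C\bar\mu\,x^*_{i,t})^2}{4(C\bar\mu+\alpha)}.$$
Summing over links and averaging over players gives $\|p\|^2\le C\langle p,Z\rangle\le\varepsilon^2Q/4$.

(ii) Let $q=p+\frac\varepsilon2\mathbf 1$. Both $p$ and $p+g_i$ are within $\varepsilon/2$ of $q$ on every link. We claim that
$$|q_t|>\varepsilon/2\quad\Longrightarrow\quad|q_t|-\varepsilon\le|q_s|<|q_t|\ \text{ for some link }s.\tag{3}$$

Suppose that (3) fails at $t$. Then there is $\lambda\in[0,|q_t|-\varepsilon/2)$ such that $|q_s|+\varepsilon/2\le\lambda$ whenever $|q_s|<|q_t|$. The vector $\sigma=\psi_\lambda(p)$ satisfies $\sigma_t\ne0$, and it equals $\psi_\lambda(p+g_i)$ for every $i$.

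By separability and concavity, each coordinate of $\nabla u_i(x_i^*)-\nabla u_i(\hat x_i)$ is zero or has the sign of the same coordinate of $z_i$. As $\psi_\lambda$ is nondecreasing, Lemma 2 gives
$$\langle\sigma,z_i\rangle\le\langle\psi_\lambda(\hat\pi_i-\pi_i^*),z_i\rangle\le0.$$
Thus $\langle\sigma,Z\rangle\le0$. But $Z$ has the signs of $p$, so $\langle\sigma,Z\rangle\ge|Z_t|>0$. This contradiction proves (3).

Let $P=\|p\|_\infty$ be attained at $t_1$. Applying (3) repeatedly gives links $t_k$ with $|q_{t_k}|\ge P-k\varepsilon+\varepsilon/2$, for all $k\ge1$ such that $P>k\varepsilon$. They are distinct, since $|q_{t_k}|$ decreases strictly. Therefore
$$\|p\|^2\ge\sum_{k\ge1}(P-k\varepsilon)_+^2\ge\frac{(P-\varepsilon)_+^3}{3\varepsilon}.$$
Comparing with (i) yields (ii).

(iii) On a box, (1) and (2) hold link by link, so $(p_t+g_{i,t})z_{i,t}\le0$. If $|p_t|>\varepsilon$, then $p_tz_{i,t}\le0$ for all $i$. This gives $p_tZ_t\le0$, which is impossible. ∎

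The upper bounds of Thm. 1 follow. For base polytopes, we can also treat infinitely many types, as in [1].

**Corollary 4.** *Consider a nonatomic game on $[0,1]$ with a bounded measurable family of strategy sets $\mathcal X_\theta$, and let $X^*$ be its WE load. Let $(\Theta_i)$ be a partition of $[0,1]$ with measures $\mu_i$, and let $\hat X$ be an NE load of the atomic game with sets $K_i$ and the same costs. Assume that there are no utilities, that Asm. 1 holds, and that all $\mathcal X_\theta$ and $K_i$ are base polytopes satisfying Asm. 2. If their submodular functions satisfy $|f_\theta-f_i|\le\delta$ for $\theta\in\Theta_i$, then*
$$\|\hat X-X^*\|_\infty\le\frac{CM}{c_0}\big(\bar\mu+\bar\mu^{2/3}\big)+2\delta.$$

*Proof.* Let $X'$ be the WE load for the sets $K_i$. By Thm. 3(ii), it suffices to show that $\|X'-X^*\|_\infty\le2\delta$. The functions $F=\int f_\theta\,d\theta$ and $F'=\sum_i\mu_if_i$ are submodular and differ by at most $\delta$.

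Suppose that $X'_t>X^*_t$; the other case is symmetric. Choose $\lambda$ strictly between $c_t(X^*_t)$ and $c_t(X'_t)$, and let
$$S=\{s:c_s(X^*_s)<\lambda\},\qquad S'=\{s:c_s(X'_s)<\lambda\}.$$
Then $t\in S\setminus S'$, and $X'_s>X^*_s$ on $S\setminus S'$. By Ex. 1, $X^*(S)=F(S)$ and $X'(S')=F'(S')$. Hence
$$X'(S\setminus S')\le F'(S\cup S')-F'(S')\le F'(S)-F'(S\cap S'),$$
$$X^*(S\setminus S')\ge F(S)-F(S\cap S').$$
Subtracting gives $X'_t-X^*_t\le2\delta$. ∎

If each set uses at most $d$ links, one can take $\delta=\sqrt{2d}\,\bar\delta$. In that setting, both exponents of [1, Thm. 11] improve on every single link.

### 3.2 Construction of Instances with a Large Gap

Fix a shape $K$, and let $\mathcal N(x)$ be its normal cone at $x$. In the rest of Sec. 3, constants and $O(\cdot)$ depend only on $K$. We set
$$a=1+\alpha N,\qquad y=N(X^*-\hat X).$$
The goal is to make $\|y\|_\infty$ of order at least $(N/a)^{\gamma(K)}$.

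Strategies are now written in the coordinates of $K$. The vector $y|_i\in\mathbb R^d$ is the restriction of $y$ to the links of player $i$.

#### 3.2.1 Prescribing a target

**Definition 4. Design.** A design consists of a copy of $K$ for each player, points $x_i^*\in K$, vectors $w_i\in\mathbb R^d$, and a *target* $y^0\in\mathbb R^T$, such that
$$w_i\in\mathcal N(x_i^*),\qquad w_i+y^0|_i-x_i^*\in\mathcal N(x_i^*).\tag{4}$$
Let $X^*$ be the load of $(x_i^*)$. The associated instance has costs $c_t(s)=s$ and utilities
$$u_i(x)=\big\langle X^*|_i+w_i/N,\ x\big\rangle-\frac\alpha2\|x-x_i^*\|^2.$$

To meet Asm. 3, put $u_{i,t}(s)=-\alpha s^2/2$ on the links that $i$ does not use. Since $\pi_i^*=-w_i/N$, the profile $(x_i^*)$ is a WE. For any NE, define
$$h=y-y^0,\qquad r_i=w_i+y|_i-x_i^*,$$
$$\phi_i=\max_{x\in K}\Big\{\langle r_i,x-x_i^*\rangle-\frac a2\|x-x_i^*\|^2\Big\}\ \ge0.$$

**Lemma 5.** *With $H=\frac12\|y^0\|^2$, we have $\frac12\|y\|^2+\sum_i\phi_i\le H$.*

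*Proof.* Formula (1) reads $-N\hat\pi_i=r_i-az_i$, so the maximum defining $\phi_i$ is attained at $\hat x_i$. By (4), $r_i-h|_i\in\mathcal N(x_i^*)$. Therefore
$$\phi_i\le\langle r_i,z_i\rangle\le\langle h|_i,z_i\rangle.$$
The vectors $z_i$, placed on their links, sum to $-y$. Hence
$$\sum_i\phi_i\le\langle y^0-y,y\rangle\le\tfrac12\|y^0\|^2-\tfrac12\|y\|^2.\qquad∎$$

It is enough to build designs with *at most* $N$ players. Each missing player is put on $d$ new links of target $0$, with $w_i=0$ and with $x_i^*$ the point of $K$ nearest to the origin. This satisfies (4) and leaves $H$ unchanged.

#### 3.2.2 Regular points

For $x\in K$, let $E(x)$ be the linear span of $\mathcal N(x)$. We call $x$ *regular* if there is $\kappa_x$ such that
$$\operatorname{dist}(x+v,K)\le\kappa_x\|v\|^2\qquad\text{for all }v\in E(x)^\perp.$$
It suffices to check this for small $v$. Relative interior points of $K$ are regular, and so are relative interior points of the edges of a polytope.

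**Lemma 6.** *If $K$ is not a bisubmodular polytope, it has a regular point $x$ such that $E(x)^\perp$ is not spanned by roots.*

*Proof.* If $K$ is a polytope, take a relative interior point of an edge that is not parallel to a root.

Otherwise, work in the affine hull of $K$, whose direction we denote by $V$. Call a boundary point $x$ a *contact point* if it lies on a closed ball of positive radius contained in $K$. Let $n_x\in V$ be the outer unit normal of this ball at $x$. Then $\mathcal N(x)=V^\perp+\mathbb R_+n_x$ and $E(x)^\perp=V\cap n_x^\perp$. The ball shows that $x$ is regular.

A boundary point nearest to a given interior point is a contact point. Contact points are therefore dense in the boundary.

Roots span only finitely many subspaces. If the lemma failed, only finitely many normals $n_x$ would occur. The corresponding supporting hyperplanes would cover a dense subset of the boundary, hence all of it. Then $K$ would be the intersection of the corresponding half-spaces, hence a polytope. ∎

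#### 3.2.3 Gates

Let $x$ be regular and $E=E(x)$. Choose a *basis* $B\subset\{1,\dots,d\}$, meaning a set of coordinates that freely parametrize $E$. Then $E^\perp$ is spanned by vectors
$$v^j=e_j-\sum_{k\in B}m_{jk}e_k,\qquad j\notin B.$$
If $m_{jk}\ne0$, we may *pivot*: the set $(B\setminus\{k\})\cup\{j\}$ is again a basis, and its vector $v^k$ is proportional to the old $v^j$. Choose also $\nu$ in the relative interior of $\mathcal N(x)$. For each $K$, we will use finitely many triples $(x,B,\nu)$.

**Definition 5. Gate.** A gate of size $n$ and scale $R\ge1$ is a group of $n$ players with $x_i^*=x$ and $w_i=A\nu$. Given a set $B_0\subset B$, their coordinates are placed as follows.

- The coordinates in $B_0$ go to distinct existing links, common to the $n$ players. These are the *inputs*. Their targets must be at most $R$ in absolute value.
- Each coordinate in $B\setminus B_0$ goes to a new link of target $0$, *private* to one player.
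- Each coordinate $j\notin B$ goes to a new link common to the $n$ players, called an *output*. Naming links by their coordinates, its target is
$$y^0_j=\sum_{k\in B_0}m_{jk}\,y^0_k+\langle v^j,x\rangle.\tag{5}$$

By (5), the vector $y^0|_i-x$ lies in $E$, and its norm is $O(R)$. Since $\nu$ is interior to $\mathcal N(x)$ within $E$, there is a constant $A_0$ such that (4) holds for $A\ge A_0R$. We always take $A\ge A_0R$ with $A=O(R)$.

Private links have target $0$, so *$H$ does not depend on the sizes of the gates*. We can therefore choose the sizes last. The *defect* of output $j$ is
$$D_j=h_j-\sum_{k\in B_0}m_{jk}h_k.$$

**Lemma 7.** *Let $0<\eta\le1$. Suppose that a gate has size $n\ge aH/(\eta^2R)$ and that $|h_t|\le R$ on its inputs. Then all its defects are $O(\eta R)$.*

*Proof.* By Lemma 5, some player $i$ of the gate satisfies
$$\phi_i+\frac12\sum_{t\text{ private to }i}y_t^2\le\frac Hn\le\frac{\eta^2R}a.$$
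In particular, $|h_t|=|y_t|\le2\eta R$ on her private links.

Let $\Delta=\operatorname{dist}(h|_i,E)=\operatorname{dist}(r_i,E)$. Then $\langle v^j,h|_i\rangle=O(\Delta)$ for all $j\notin B$. It follows that
$$D_j=O(\Delta+\eta R),\qquad\|r_i\|=O(R+\Delta).$$

For $v\in E^\perp$, let $x'$ be the projection of $x+v$ on $K$. We have $\|x'-x\|\le\|v\|$ and $\|x'-x-v\|\le\kappa_x\|v\|^2$. Using $x'$ in the definition of $\phi_i$ gives
$$\phi_i\ge\langle r_i,v\rangle-\big(\kappa_x\|r_i\|+a/2\big)\|v\|^2.$$
Maximize over $v\in E^\perp$. Since $a,R\ge1$, we obtain
$$\Delta^2\le\big(4\kappa_x\|r_i\|+2a\big)\phi_i=O\big((R+\Delta)\,\eta^2R\big).$$
Hence $\Delta=O(\eta R)$. ∎

A *source* is a gate without input, built on a relative interior point $x$ of $K$ with $\nu=0$. For all such points, $E^\perp$ is the direction of the affine hull of $K$, which is nonzero. A source thus has an output $j$. Its target $\langle v^j,x\rangle$ takes infinitely many values as $x$ varies.

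### 3.3 Lower Bounds: Adding and Multiplying the Error

We now complete the proof of Thm. 1. The ratio $N/a=(\alpha+1/N)^{-1}$ is assumed to exceed a large constant.

**Case 1: $K$ is a box.** Use one source of scale $1$, with an output of target $s_0\ne0$. Then $H=O(1)$. Lemma 7, with a small constant $\eta$, shows that $O(a)$ players give $\|y\|_\infty\ge|s_0|/2$.

**Case 2: $K$ is another bisubmodular polytope.** Some edge is parallel to $v=e_j-\rho e_k$ with $\rho=\pm1$. At its relative interior points, $E=v^\perp$, and we take $B=\{1,\dots,d\}\setminus\{j\}$. Choose two such points at which the values $\beta,\beta'$ of $\langle v,\cdot\rangle$ satisfy
$$\omega:=|\rho\beta+\beta'|>0.$$

Start from a link $t_0$ of target $0$. Chain $2L$ gates of size $n$ and scale $O(L)$, built alternately on the two points. Gate $\ell$ has input $t_{\ell-1}$ at coordinate $k$ and output $t_\ell$. By (5), every pair of gates adds $\rho\beta+\beta'$ to the target. Hence $|y^0_{t_{2L}}|=\omega L$ and $H=O(L^3)$.

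For a player of gate $\ell$, the number $\langle r_i,v\rangle$ is the defect $D_\ell=h_{t_\ell}-\rho h_{t_{\ell-1}}$. Fix $\tau\in(0,\omega/8]$ such that both points can move by $\pm\tau v$ within $K$. Using $x_i^*\pm(\tau/a)v$ in the definition of $\phi_i$ gives
$$\phi_i\ge\frac\tau a\big(|D_\ell|-\tau\big).$$
Take $n=\lceil4aH/(\tau\omega L)\rceil$. By Lemma 5,
$$|h_{t_{2L}}-h_{t_0}|\le\sum_\ell|D_\ell|\le2L\tau+\frac{aH}{n\tau}\le\frac{\omega L}2.$$
Thus $|y_{t_{2L}}-y_{t_0}|\ge\omega L/2$, and $\|y\|_\infty\ge\omega L/4$. The design uses $2Ln=O(aL^3)$ players, so $L$ can be taken of order $(N/a)^{1/3}$.

**Case 3: $K$ is not a bisubmodular polytope.** Take the point $x$ of Lemma 6. Some $v^j$ is not parallel to a root. We first build a *stage*: at most three gates that take a link $t$ of target $s$ and produce a link of target $\rho s+\beta$. Here $\rho$ and $\beta$ are constants with $|\rho|>1$.

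*(a) Some $m_{jk}$ lies outside $\{0,\pm1\}$.* After pivoting if necessary, $|m_{jk}|>1$. The stage is one gate with input $k$ and output $j$, and $\rho=m_{jk}$.

*(b) All entries of $v^j$ lie in $\{0,\pm1\}$.* At least three entries are nonzero, and two of these are equal. After pivoting on a third one if necessary, we have $m_{jk}=m_{jk'}=m\in\{\pm1\}$ for some $k\ne k'$.

Two successive gates with input $k$ and output $j$ take $t$ to $t'$, then $t'$ to $t''$. The target of $t''$ is $s$ plus a constant. A third gate has $t$ and $t''$ as inputs at the coordinates $k,k'$, in either order. Its output $j$ has target $2ms$ plus a constant, so $\rho=2m$.

*The chain.* Let $s_*=\beta/(1-\rho)$. Begin with a source, counted as stage $0$, having an output $t_0$ of target $s_0\ne s_*$. Append $L$ stages, where stage $\ell$ takes $t_{\ell-1}$ to $t_\ell$. Then
$$y^0_{t_\ell}=s_*+\rho^\ell(s_0-s_*).$$

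Put $\omega=|s_0-s_*|$. Give the gates of stage $\ell$ the scale $R_\ell=R_0|\rho|^\ell$, where the constant $R_0\ge\max(1,\omega)$ is large enough for Def. 5. Each stage has a bounded number of outputs, of target $O(R_\ell)$. Hence $H=O(|\rho|^{2L})$.

For a small constant $\eta>0$, give the gates of stage $\ell$ the size
$$n_\ell=\Big\lceil\frac{aH}{\eta_\ell^2R_\ell}\Big\rceil,\qquad\eta_\ell=\eta\,|\rho|^{-\ell/4}.$$
Since $n_\ell\le1+aH\eta^{-2}|\rho|^{-\ell/2}$, the design uses $O(a|\rho|^{2L})$ players.

*The errors.* Let $\theta_\ell=|h_{t_\ell}|/R_\ell$. Lemma 7 gives a constant $\kappa$ such that, for all sufficiently small $\eta$,
$$\theta_0\le\kappa\eta_0,\qquad\theta_\ell\le\theta_{\ell-1}+\kappa\eta_\ell\quad\text{whenever }\theta_{\ell-1}\le\tfrac12.$$
In case (b), the lemma is applied to the three gates in turn. Its hypothesis holds each time, because $|h_{t'}|$ and $|h_{t''}|$ are at most $R_\ell/2+O(\eta_\ell R_\ell)\le R_\ell$.

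Choose $\eta$ so that $\kappa\sum_{\ell\ge0}\eta_\ell\le\omega/(2R_0)$, a number at most $1/2$. By induction, $\theta_L\le\omega/(2R_0)$. Therefore
$$|y_{t_L}|\ge\frac\omega2|\rho|^L-|s_*|.$$
We can take $|\rho|^L$ of order $(N/a)^{1/2}$, which gives the required bound.

**Removing the utilities.** Suppose that $K$ has fixed demand and $\alpha=0$. We construct $W\in\mathbb R^T$ such that
$$W|_i-w_i\in\mathbb R\mathbf 1\qquad\text{for every player }i.\tag{6}$$
Put $W=0$ on the links of the added players and on the initial link of Case 2. Then treat the gates in order. For a gate with at most one input, set $W|_i=A\nu+b\mathbf 1$, with $b$ chosen to match the value already given to the input.

Only the third gate of a stage of type (b) remains. The forms $\xi\mapsto\xi_j-\xi_k$ and $\xi\mapsto\xi_{k'}-\xi_k$ are nonzero on $E$, since both depend on the free coordinate $k'$. We may thus choose $\nu$ so that neither vanishes at $\nu$.

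Use the same multiplier $A$ in the first two gates. Then $W_{t''}-W_t=2A(\nu_j-\nu_k)$. In the third gate, use the multiplier
$$A'=2A\,\frac{|\nu_j-\nu_k|}{|\nu_{k'}-\nu_k|},$$
and order the two inputs so that the signs agree. A single constant $b$ then matches both inputs. If $A$ is a large constant multiple of $R_\ell$, both $A$ and $A'$ are admissible. This proves (6).

Now delete the utilities and use the costs
$$c_t(s)=s+b_0-X_t^*-W_t/N,$$
with $b_0$ large enough that all intercepts are nonnegative. By (6) and the fixed demand, the cost of each player changes by a constant. The equilibria of both games are unchanged, and Thm. 1 is proved. ∎

## 4 Application to Energy Consumption

We give two explicit instances of [1, Ex. 1]. Each of the $N$ players has weight $1/N$, a normalized demand of $1$, and no utility. Her window consists of at most three consecutive slots.

Given a profile $x^*$, we use the prices $c_t(s)=s+1-X_t^*$. They all equal $1$ at $X^*$, so $x^*$ is a WE. Here $M=C=c_0=1$. For a profile $\hat x$, put $q=N(\hat X-X^*)$. By (1), $\hat x$ is an NE as soon as $q+\hat x_i$ is orthogonal to $K_i-K_i$ for every $i$.

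**Proposition 8. Windows without ramping.** *For $L\ge1$ and $N=\frac23L(L+1)(2L+1)$, there is an instance with $2L+1$ slots, in which each player splits freely between two consecutive slots, such that*
$$\|\hat X-X^*\|_\infty=\frac L{2N}\sim\frac12\Big(\frac34\Big)^{1/3}N^{-2/3},\qquad\|\hat X-X^*\|_2^2=\frac1{8N}.$$

*Proof.* Number the slots $-L,\dots,L$. For $-L\le t<L$, give the window $\{t,t+1\}$ to $n_t=L(L+1)-t(t+1)$ players. These numbers sum to $N$, and the same formula gives $n_{-L-1}=n_L=0$.

Take $x_i^*=(1,0)$ and $\hat x_i=(\frac34,\frac14)$. Then $q_t=(n_{t-1}-n_t)/4=t/2$. Since $q_t+\frac34=q_{t+1}+\frac14$, the profile $\hat x$ is an NE. Both norms follow from $q_t=t/2$. ∎

The first value is asymptotically half the bound of Thm. 3(ii). The second shows that, uniformly in the network, the Euclidean rate of [1] cannot be improved even for these simple sets.

**Proposition 9. Windows with ramping.** *For $L\ge2$ and $N=4^{L+1}-2^{L+2}$, there is an instance with $L+1\le\frac12\log_2(2N)$ slots, and at most one ramping constraint $x_{t+1}-x_t=0$ per player, such that*
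$$\|\hat X-X^*\|_\infty\ge\frac1{16\sqrt N}.$$

*Proof.* Number the slots $0,\dots,L$. For $0\le k<L$, take $n_k=2^{2L-k+1}$ players of type $k$. These numbers sum to $N$.

- Type $0$ splits freely between slots $0$ and $1$. Its strategy set is a segment of direction $v_0=e_1-e_0$. Put $\hat x_0=(\frac34,\frac14)$.
- Type $k\ge1$ uses the slots $k-1,k,k+1$, with equal loads on the last two. Its strategy set is a segment of direction $v_k=e_k+e_{k+1}-2e_{k-1}$. Put $\hat x_k=(\frac13,\frac13,\frac13)$.

Define $q_t=b-(-2)^t/6$, with $b$ chosen so that $\sum_tq_t=0$. Direct substitution gives $\langle q+\hat x_k,v_k\rangle=0$ for every $k$. It remains to find a feasible $x^*$ with $q=N(\hat X-X^*)$.

Let $S_k=\sum_{t>k}q_t$. Every sum $\sum_{t=k}^L(-2)^t$ is at most $2^L$ in absolute value. Hence $(L+1)|b|\le2^L/6$ and $|S_k|\le2^L/3$.

Set $f_L=0$ and $f_k=S_k-2f_{k+1}$. Comparing tail sums shows that $q=\sum_{k<L}f_kv_k$. Moreover,
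$$|f_k|\le\frac{2^L}3\big(2^{L-k}-1\big)\le\frac{n_k}6.$$
The points $x_k^*=\hat x_k-(f_k/n_k)v_k$ are therefore feasible, and they give $q=N(\hat X-X^*)$. Finally,
$$\|q\|_\infty\ge\tfrac12|q_L-q_{L-1}|=2^{L-3}\ge\sqrt N/16.\qquad∎$$

## Conclusion

Under Asms. 1–3, the shape of the strategy sets determines the worst-case gap on a link, and only three orders occur. With bisubmodular polytopes, a large error on one link forces errors on many others, which limits its size. Every other shape can multiply an error along a chain of links, until one link carries a constant share of the Euclidean bound.

Two questions remain open. Our improved upper bounds use separability, and we have not determined which nonseparable utilities preserve them. For shapes without fixed demand, our lower bounds use linear utilities, and the classification may differ when utilities are forbidden.
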